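\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\title{Low-Rate Memory as Local Scoring:\\ One, Two and Three Events per Key Obey Three Different Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How often can a fact be overwritten before summarizing a log stops paying? A recursive memory reads grants and withdrawals on many keys, holds $r$ bits per key, and must report the current decision on any key with probability $(1+\rho)/2$. We find the best advantage $\rho$ for small $r$, up to constant factors. It is $(r/\log(1/r))^{1/2}$ when a key receives at most one event and $r^{5/6}/\log^{1/6}(1/r)$ when it receives at most two. From three events on it is $r$, which is what tracking a random sample of keys gives. Behind these laws is a general characterization. For every rule that maps a bounded sequence of events to a decision, the best advantage equals, up to logarithmic factors, the value of an explicit linear program. The program scores a key by adding terms for subsets of its events, and a subset that spans a fraction $\delta\ge r$ of the log may contribute at most $r/\sqrt\delta$. No rule has an exponent strictly between $1/2$ and $5/6$. Rules on two events obey exactly the three laws above, while rules on three events realize every exponent $1-3^{-d}/2$.
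\end{abstract}

\section{Introduction}

A memory that is too small for the state it tracks can keep a few keys exactly, or it can keep a faint trace of all of them. With $r$ bits per key, the first choice beats a coin toss by about $r$. The second beats it by about $\sqrt r$, provided that the encoder sees the whole state at once \cite{antv}. A recursive memory sees one event at a time, and an event may cancel an earlier one that has already been blended into the summary.

Guo and Guo \cite{guo} model agent memory as such a recursive filter over an access log. They determine what an exact memory costs, and they ask whether an inexact one can beat time sharing over keys or match block coding. Their benchmark includes two families of histories that differ only in order. The \emph{order} family swaps a grant and a withdrawal. The \emph{restore} family makes the same swap after an earlier grant. An exact filter handles both with one bit per key. We ask whether they are also equally hard for a lossy memory and, more generally, which feature of a rule decides how far its log can be compressed.

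\paragraph{Each of the first three events changes the law.} The order family admits a polynomial gain over time sharing, and the restore family admits only a constant factor (Table~\ref{tab:laws}).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
events per key & advantage at $r$ bits per key & bits per key for advantage $\rho$\\
\midrule
at most one & $r^{1/2}/\log^{1/2}(1/r)$ & $\rho^{2}\log(1/\rho)$\\
at most two & $r^{5/6}/\log^{1/6}(1/r)$ & $\rho^{6/5}\log^{1/5}(1/\rho)$\\
three or more & $r$ & $\rho$\\
\bottomrule
\end{tabular}
\caption{The best recursive memory under supersession, up to constant factors (Theorem~\ref{thm:access}).}
\label{tab:laws}
\end{table}

\paragraph{Distant events and close events are ordered by different means.} Let two events on a key be separated by a fraction $\delta$ of the log. Counters that weight each event by its time recover their order with advantage about $\delta\sqrt r$. A buffer of recent events can catch both for a fraction $r/\delta$ of the keys, and compressing what it catches gives advantage about $r/\sqrt\delta$. The worst separation is $\delta=r^{1/3}$, where both give $r^{5/6}$. The main work of the paper is to show that a memory has essentially no third method, for this rule or for any other.

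\paragraph{Contributions.}
\begin{enumerate}
\item A linear program that gives the best advantage of every finite rule up to logarithmic factors, and one memory design that attains it (Theorem~\ref{thm:lp}).
\item A gap between the exponents $1/2$ and $5/6$ for all rules, and a classification up to constant factors of all rules on two events (Theorem~\ref{thm:gap}).
\item The three laws for supersession, with any number of source ranks (Theorem~\ref{thm:access}).
\item Rules on three events with the exponents $5/6,\ 17/18,\ 53/54,\dots$ (Theorem~\ref{thm:hier}).
\end{enumerate}

\section{Theory: order, locality and the advantage per bit}

We first bound how strongly an answer can depend on several events jointly (Section~\ref{sec:local}) and show that one memory meets the bound (Section~\ref{sec:lp}). We then remove the logarithmic slack in the cases of Table~\ref{tab:laws} (Sections~\ref{sec:gap} and~\ref{sec:access}) and construct further exponents (Section~\ref{sec:hier}).

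\subsection{Model}

\begin{definition}[Rule and history]
A \emph{rule} consists of a finite alphabet $\Sigma$, a bound $w\ge1$, a set $W$ of words over $\Sigma$ of length at most $w$, and a map $f:W\to\{\pm1\}$ that takes both values. The empty word may belong to $W$. A \emph{history} on $K$ keys is a sequence of events $(k,a)\in[K]\times\Sigma$ in which each key occurs at most $w$ times. The \emph{word of a key} lists its letters in order of arrival. A key may be queried when its word lies in $W$. The words of the other keys are unrestricted.
\end{definition}

\begin{definition}[Recursive memory and advantage]
A \emph{recursive memory} of rate $r$ has at most $2^{rK}$ states. Its next state is a function of its current state, the new event, the event's position and a random seed that is not charged. Its answer $Y_k\in\{\pm1\}$ is a function of $k$, the state, the position and the seed. Its \emph{advantage} is the minimum of $\E[f(x)Y_k]$ over all histories and all keys $k$ whose word $x$ lies in $W$. We write $\rho_f(r)$ for the limit superior, as $K\to\infty$, of the supremum of the advantage at rate $r$.
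\end{definition}

Prefixes of histories are histories, so advantage $\rho$ corresponds to anytime worst-case distortion $(1-\rho)/2$ in the sense of \cite{guo}. The free seed is only a convenience. There are $e^{O(K\log K)}$ histories, so Newman's sampling argument \cite{newman} replaces the seed by $O(\log K)$ stored private bits and loses $o(1)$ in advantage. A counter of $O(\log K)$ bits likewise lets a memory skip null events.

Throughout, $r$ is sufficiently small and $\lambda=\ln(1/r)$. Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the rule. Information is measured in nats.

All our constructions work for every large $K$, and they can be \emph{thinned}. Run a memory on a uniformly random fraction $\theta$ of the keys and toss a coin for the rest. This multiplies both its rate and its advantage by $\theta$, up to $o(1)$. A constant factor in the rate therefore costs only a constant factor in the advantage. Thinning the memory that stores every word is \emph{time sharing}, and it gives
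\begin{equation}\label{eq:ts}
\rho_f(r)\ge cr .
\end{equation}

\begin{definition}[Local score and margin]
A \emph{timed word} on $J\ge w$ rounds is a set of at most $w$ pairs $(t,a)\in[J]\times\Sigma$ with distinct rounds $t$. It is \emph{legal} if its letters, in time order, form a word of $W$, and it then inherits that word's label. The \emph{span} of a nonempty timed word is its last round minus its first round plus one. A \emph{local score} is a real function $D$ on timed words with
\[
|D(v)|\le\spn(v)^{-1/2}\qquad(v\ne\varnothing).
\]
The \emph{local margin} of the rule is the value of the linear program
\[
\mu_f(J)=\max_D\ \min_{u\text{ legal}}\ f(u)\sum_{v\subseteq u}D(v).
\]
\end{definition}

Extend $f$ by zero to the other timed words. The M\"obius transform of $2^{-w}J^{-1/2}f$ is a local score, so $\mu_f(J)\ge2^{-w}J^{-1/2}$. Since $f$ takes both values, every score with nonnegative margin has $|D(\varnothing)|\le2^w$.

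\subsection{What an answer can depend on}\label{sec:local}

All converses use one experiment. Fix a memory of rate $r$ and advantage $\rho$, a number of rounds $J$ and a distribution $\nu$ on timed words. Each key $k$ independently draws a \emph{template} $v_k\sim\nu$. Each event of each template receives an independent fair sign and is kept if the sign is $+1$. The kept events are fed to the memory round by round, in key order within a round.

Let $M_t$ be the state after round $t$ together with the number of events so far. For large $K$ it takes at most $2^{rK}(wK+1)\le e^{B}$ values, where $B=rK$. Given the seed, $M_t$ is a function of $M_{t-1}$ and the events of round $t$, and $Y=(Y_k)_k$ is a function of $M_J$.

Let $F(u)$ be the expectation of $Y_k$ when the kept events of $k$ are replaced by $u$, averaged over $k$. Let $\Delta(v)=\sum_{v'\subseteq v}(-1)^{|v\setminus v'|}F(v')$ be its M\"obius transform. Then
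\begin{equation}\label{eq:basic}
F(u)=\sum_{v\subseteq u}\Delta(v),\qquad f(u)F(u)\ge\rho\quad\text{for every legal }u.
\end{equation}
We bound $\Delta$ through a standard maximal inequality.

\begin{lemma}[Selection from few vectors]\label{lem:select}
Let $Y\in\{\pm1\}^K$ be a random vector with at most $e^B$ values. Let $(\cF_i)$ be a filtration and $\cK_1,\dots,\cK_n$ disjoint sets of keys. For $k\in\cK_i$ let $\alpha_k$ be bounded and $\cF_{i-1}$-measurable. Let the $b_k$, $k\in\cK_i$, be $\cF_i$-measurable signs that are independent and fair given $\cF_{i-1}$. Then, with sums over $\bigcup_i\cK_i$,
\[
\E\sum_kY_k\alpha_kb_k\le\Bigl(2B\,\E\sum_k\alpha_k^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $\theta>0$ put $L(y)=\theta\sum_ky_k\alpha_kb_k-\frac{\theta^2}2\sum_k\alpha_k^2$. For fixed $y$, successive conditioning and $\cosh z\le e^{z^2/2}$ give $\E e^{L(y)}\le1$. Summing over the values of $Y$ gives $\E e^{L(Y)}\le e^B$, so $\E L(Y)\le B$ by Jensen's inequality. Now optimize over $\theta$.
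\end{proof}

\begin{lemma}[Locality]\label{lem:local}
For every $J$ and $\nu$ the following hold.
\begin{enumerate}
\item[(a)] $\sum_{|v|=1}\nu(v)|\Delta(v)|\le C\sqrt r$.
\item[(b)] Let $\tau_1<\dots<\tau_n<\tau_{n+1}=J$. Let $\cV$ be a set of timed words, each of which, for some $i\le n$, begins at or before round $\tau_i$ and ends in $(\tau_i,\tau_{i+1}]$. Then $\sum_{v\in\cV}\nu(v)|\Delta(v)|\le Cr\sqrt n$.
\item[(c)] For every integer $h\ge1$, $\ \sum_{h<\spn(v)\le2h}\nu(v)|\Delta(v)|\le Cr\sqrt{J/h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_k$ be the product of the signs of key $k$. The average over $k$ of $\E[Y_k\chi_k\mid v_k=v]$ is $2^{-|v|}\Delta(v)$. So for any set $\cV$ of nonempty timed words,
\[
\sum_{v\in\cV}\nu(v)|\Delta(v)|=\frac{2^w}K\,\E\sum_k\eta_kY_k\chi_k,\qquad
\eta_k=2^{|v_k|-w}\operatorname{sign}\Delta(v_k)\,\ind\{v_k\in\cV\}.
\]
Condition on the seed and on all templates. This fixes the numbers $\eta_k\in[-1,1]$. Lemma~\ref{lem:select} with one group bounds the expectation by $\sqrt{2BK}$, which proves (a).

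For (b), let $\cK_i$ be the keys whose template lies in $\cV$ and ends in $(\tau_i,\tau_{i+1}]$. For $k\in\cK_i$ write $\chi_k=a_kb_k$, where $a_k$ collects the signs up to round $\tau_i$ and $b_k$ the later ones. Both products are nonempty. Put $A_k=\E[a_k\mid M_{\tau_i}]$. The product $Y_kb_k$ is a function of $M_{\tau_i}$ and of later signs, and these signs are independent of $(M_{\tau_i},a_k)$. Hence
\[
\E[Y_ka_kb_k]=\E[Y_kA_kb_k].
\]
The $a_k$ are independent fair signs, so Pinsker's inequality gives
\[
\sum_{k\in\cK_i}\E A_k^2\le2\sum_{k\in\cK_i}I(a_k;M_{\tau_i})\le2H(M_{\tau_i})\le2B .
\]
Apply Lemma~\ref{lem:select} with $\alpha_k=\eta_kA_k$, and with $\cF_{i-1}$ generated by the signs up to round $\tau_i$. The expectation is at most $(2B\cdot2Bn)^{1/2}=2rK\sqrt n$.

For (c), assign to $v$ the least multiple $\tau$ of $h$ that is at least its first round. Its last round lies in $(\tau,\tau+2h]$. Apply (b) separately to the even and to the odd multiples of $h$ in $[1,J)$.
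\end{proof}

Part (b) uses the size of the memory twice. It limits what crosses each cut, and it limits how much of what was learned at all $n$ cuts survives to the end. The first use alone would give $rn$ in place of $r\sqrt n$.

\subsection{The local margin gives the advantage}\label{sec:lp}

\begin{theorem}[Characterization]\label{thm:lp}
For every rule and all large $J$,
\[
\frac{c}{\log^3J}\cdot\frac{\mu_f(J)}{\sqrt J}\ \le\ \rho_f(1/J)\ \le\ C\log J\cdot\frac{\mu_f(J)}{\sqrt J}.
\]
\end{theorem}

\begin{proof}
\emph{Converse.} For a distribution $\pi$ on legal timed words put $\hat\pi(v)=\sum_{u\supseteq v}\pi(u)f(u)$. By linear programming duality there is a $\pi$ with
\[
\hat\pi(\varnothing)=0,\qquad\sum_{v\ne\varnothing}|\hat\pi(v)|\spn(v)^{-1/2}=\mu_f(J).
\]
Divide the nonempty timed words into $N=O(\log J)$ classes: the single events, and those with $h<\spn(v)\le2h$ for $h=1,2,4,\dots$. Let $m_\cV=\sum_{v\in\cV}|\hat\pi(v)|$ for each class $\cV$. On each class with $m_\cV>0$ set $\nu(v)=|\hat\pi(v)|/(Nm_\cV)$, and give any remaining mass to $\varnothing$. Averaging \eqref{eq:basic} over $\pi$ yields
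\[
\rho\le\sum_v\hat\pi(v)\Delta(v)\le N\sum_\cV m_\cV\sum_{v\in\cV}\nu(v)|\Delta(v)| .
\]
At $r=1/J$, Lemma~\ref{lem:local} bounds the inner sum by $CJ^{-1/2}$ for single events and by $C(Jh)^{-1/2}$ for class $h$. Thus $\rho\le CN\mu_f(J)/\sqrt J$.

\emph{The memory.} Take an optimal $D$ and round it toward zero to multiples of $J^{-2}$. This loses at most $2^wJ^{-2}=o(\mu_f(J))$ in margin. Cut the history into at most $G=\lfloor J/w\rfloor$ \emph{generations} of $n=\lceil wK/G\rceil$ events. Give the $i$th event of a key within generation $g$ the round $w(g-1)+i$. Each key $k$ then has a timed word $u_k$ on $J$ rounds that spells its word.

The seed gives each key an independent fair sign $\sigma_k$ and an independent uniform $\xi_k\in(0,1]$. A buffer holds the key, round and letter of an event of $k$ from generation $g'$ for as long as the current generation $g$ satisfies $(g-g')\xi_k\le1$. It holds the whole current generation, so rounds can be computed.

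The keys are split into $\lceil K/J\rceil$ blocks of at most $J$. Each block has a counter, initially $D(\varnothing)$ times the sum of its signs. When an event of $k$ arrives, add $\sigma_k\spn(v)D(v)$ to the counter of $k$ for every $v\subseteq u_k$ that ends with this event and has $\xi_k\spn(v)\le1$. All events of such a $v$ are still buffered, because their generations differ by less than $\spn(v)$.

\emph{Its advantage.} A counter equals $Q=\sum_j\sigma_jz_j$, summed over its block, where
\[
z_j=D(\varnothing)+\sum_{\varnothing\ne v\subseteq u_j}\spn(v)D(v)\,\ind\{\xi_j\spn(v)\le1\}.
\]
Hence $\E[\sigma_kQ]=\E z_k=\sum_{v\subseteq u_k}D(v)$. Also $|z_j|\le C\min\{J,1/\xi_j\}^{1/2}$, so $\E z_j^2\le C\log J$. The terms of $Q$ are independent and symmetric. By Bernstein's inequality, $|Q|$ exceeds $\Lambda=C_0\sqrt J\log J$ with probability at most $J^{-5}$ if $C_0$ is large enough.

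Answer with mean $\sigma_kQ/\Lambda$, clipped to $[-1,1]$. Since $|Q|\le CJ^{3/2}$ always, clipping changes the expectation by $O(J^{-7/2}/\Lambda)$. The advantage is therefore at least $\mu_f(J)/(2\Lambda)$.

\emph{Its size.} Each counter needs $O(\log J)$ bits. At any time the buffer holds at most $n(2+\ln J)=O(K\log J/J)$ events in expectation. Each key contributes at most $w$ of them, independently of the other keys. By Hoeffding's inequality and a union bound over time, a cap at twice this level is exceeded with probability $o(1)$ as $K\to\infty$. In that case the memory gives up. A subset of $[K]\times[J]\times\Sigma$ within the cap takes $O(K\log^2J/J)$ bits. Thinning to a fraction $c/\log^2J$ of the keys completes the proof.
\end{proof}

\subsection{Counts, clocks and the gap between them}\label{sec:gap}

\begin{definition}[Count rules and clocked rules]
A rule is a \emph{count rule} if there are reals $\gamma_0$ and $\gamma(a)$ with $f(x)\bigl(\gamma_0+\sum_i\gamma(x_i)\bigr)>0$ for all $x\in W$. It is \emph{clocked} if for every $J$ there are reals $\gamma_0$ and $\gamma(t,a)$ with $f(u)\bigl(\gamma_0+\sum_{(t,a)\in u}\gamma(t,a)\bigr)>0$ for all legal $u$ on $J$ rounds.
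\end{definition}

Every count rule is clocked. A rule under which some reordering changes the answer is not a count rule. To get sharp constants in the exponent of $\lambda$ we need the exact order of what counters can do.

\begin{lemma}[Counters]\label{lem:counter}
Let $Z,N\ge1$ be integers. Suppose each key has a value $z_k\in[-Z,Z]$ that is an integer constant plus one integer weight for each of its events, the weight depending only on the event's letter and position. There is a memory of $\lceil K/N\rceil\log_2\lceil2\pi Z\sqrt N\rceil$ bits with $\E Y_k=\kappa_kz_k/(Z\sqrt N)$, where $\kappa_k\in[\frac15,1]$ may depend on the history.
\end{lemma}

\begin{proof}
Let $P=\lceil2\pi Z\sqrt N\rceil$ and $\phi=2\pi/P$, so that $\frac12\le\phi Z\sqrt N\le1$. For each block of at most $N$ keys store $Q=\sum_j\sigma_jz_j$ modulo $P$, with independent fair signs $\sigma_j$. Answer with mean $\sigma_k\sin(\phi Q)$. Then
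\[
\E Y_k=\sin(\phi z_k)\prod_{j\ne k}\cos(\phi z_j),
\]
with the product over the block. Since $|\phi z_j|\le N^{-1/2}$, the product lies in $[\frac12,1]$. Finally $\frac45\le\sin(y)/y\le1$ for $0<|y|\le1$.
\end{proof}

The matching converse uses the information measure of Braverman, Garg and Woodruff \cite{bgw}.

\begin{lemma}[Accumulation]\label{lem:acc}
In the experiment of Section~\ref{sec:local}, suppose that $J\ge r^{-1/4}$ and that $\nu(v)\ge c_0/J$ for every single event $v$. Then $J^{-1}\sum_{|v|=1}|\Delta(v)|\le C\sqrt{r/\lambda}$, where $C$ also depends on $c_0$.
\end{lemma}

\begin{proof}
Fix a letter $a$ and let $\bar g=J^{-1}\sum_s|\Delta(\{(s,a)\})|$. Lemma~\ref{lem:local}(a) gives $\bar g\le C\sqrt r$. Set $M_t=M_J$ for $t>J$.

Fix the seed, a key $k$ and the templates of all other keys. Let $V_t(m)$ be the expectation of $Y_k$ when the run continues from $M_t=m$ with no further event on $k$. When $k$ has no event at all, $V_t(M_t)$ is a martingale in $[-1,1]$. Its increments have variances $d_t$ with $\sum_td_t\le1$.

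Now give $k$ the template $\{(s,a)\}$, with sign $\epsilon$. For $\ell\in[J]$ put $t=s+\ell-1$ and $\iota=I(\epsilon;M_{s-1},M_t)$. Let $p$ and $q$ be the laws of $(M_{s-1},M_t)$ when the event is kept and when it is dropped. Pinsker's inequality for the posterior of $\epsilon$ gives $T:=\sum(p-q)^2/(p+q)\le4\iota$.

Consider $X=V_t(M_t)-V_{s-1}(M_{s-1})\in[-2,2]$. Under $q$ it has mean zero and second moment $d_s+\dots+d_t$. Under $p$ its mean is $g=\E[Y_k\mid\text{kept}]-\E[Y_k\mid\text{dropped}]$, because the two runs have the same transitions outside round $s$. From $\sqrt{p+q}\le\sqrt{2q}+|p-q|/\sqrt{p+q}$ we get
\[
|p-q|\le\sqrt{2q}\,\frac{|p-q|}{\sqrt{p+q}}+\frac{(p-q)^2}{p+q}.
\]
Multiply by $|X|$, sum and apply the Cauchy--Schwarz inequality to obtain
\[
|g|\le\sqrt{8\iota\,(d_s+\dots+d_t)}+8\iota .
\]
Let $I_\ell$ be the average of $\iota$ over $s\in[J]$, the key, the seed and the other templates. The $d_t$ do not depend on $s$, so $d_s+\dots+d_t$ has average at most $\ell/J$. Hence $\bar g\le\sqrt{8\ell I_\ell/J}+8I_\ell$, and
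\begin{equation}\label{eq:lag}
I_\ell\ge\frac{\bar g^2J}{32\,\ell}\qquad\text{whenever }\ell\ge\bar gJ .
\end{equation}

On the other hand, fix the seed, all templates and a time $t$. The signs are independent, and $M_{s-1}$ is a function of those before round $s$. The chain rule therefore bounds the sum of $I(\epsilon;M_{s-1},M_t)$, over all $s\le t$ and all signs $\epsilon$ of round $s$, by $H(M_t)\le rK$. Summing over $t\le2J$ and averaging gives $c_0K\sum_\ell I_\ell\le2JrK$. With \eqref{eq:lag},
\[
r\ \ge\ c\,\bar g^2\sum_{\ell\in[J],\ \ell\ge\bar gJ}\frac1\ell\ \ge\ c\,\bar g^2\ln\frac1{\bar g+1/J}\ \ge\ c\,\bar g^2\lambda .
\]
Sum the resulting bound over the letters.
\end{proof}

\begin{theorem}[A gap, and all rules on two events]\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(a)] Every count rule has $\rho_f(r)\asymp\sqrt{r/\lambda}$.
\item[(b)] Every other rule has $\rho_f(r)\le Cr^{5/6}\lambda^{-1/6}$. If it is clocked and $w=2$, then $\rho_f(r)\asymp r^{5/6}\lambda^{-1/6}$.
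\item[(c)] Every rule that is not clocked has $\rho_f(r)\asymp r$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Converses in (a) and (b).} Let $J=\lceil(r\lambda)^{-1/3}\rceil$, and let $\nu$ be uniform on the $O(J)$ nonempty timed words of span at most $w$. Lemmas~\ref{lem:acc} and~\ref{lem:local}(c) give
\begin{equation}\label{eq:two}
\frac1J\sum_{|v|=1}|\Delta(v)|\le C\sqrt{r/\lambda},\qquad
\frac1J\sum_{1<\spn(v)\le w}|\Delta(v)|\le Cr\sqrt J .
\end{equation}
Choose a tent-shaped distribution $\theta$ on $\{0,\dots,J-w\}$, so that $\theta(t)\le C/J$ and $|\theta(t+1)-\theta(t)|\le C/J^2$ for all integers $t$. Put $\gamma_0=F(\varnothing)$ and $\gamma(a)=\sum_{t\in[J]}\theta(t)\Delta(\{(t,a)\})$. Then $|\gamma(a)|\le C\sqrt{r/\lambda}$.

Place a word $x\in W$ in rounds $\tau+1,\tau+2,\dots$ and average \eqref{eq:basic} over $\tau\sim\theta$. Its $i$th letter contributes $\sum_t\theta(t-i)\Delta(\{(t,x_i)\})$, which by \eqref{eq:two} is within $C\sqrt{r/\lambda}/J$ of $\gamma(x_i)$. The subsets of two or more events contribute at most $Cr\sqrt J$ in absolute value. Both errors have order $r^{5/6}\lambda^{-1/6}$, so
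\begin{equation}\label{eq:count}
f(x)\Bigl(\gamma_0+\sum_i\gamma(x_i)\Bigr)\ge\rho-Cr^{5/6}\lambda^{-1/6}\qquad(x\in W).
\end{equation}
If $f$ is not a count rule, the right side cannot be positive. For any rule, adding \eqref{eq:count} for two words with opposite labels cancels $\gamma_0$ and gives $\rho\le C\sqrt{r/\lambda}$.

\emph{Part (c).} Fix a $J$ for which no separating weights exist, and let $\nu$ be uniform on all timed words. Lemma~\ref{lem:local}(b) gives $|\Delta(v)|\le Cr$ for $|v|\ge2$. If $\rho>2^wCr$, the terms of \eqref{eq:basic} with $|v|\le1$ would be separating weights. The lower bound is \eqref{eq:ts}.

\emph{Achievability in (a).} The weights may be taken to be integers. Apply Lemma~\ref{lem:counter} with $Z=O(1)$ and $N=\lceil\lambda/r\rceil$. The rate is $O(r)$ and the advantage is at least $c\sqrt{r/\lambda}$.

\emph{Achievability in (b).} Cut the history into at most $G=\lceil(r\lambda)^{-1/3}\rceil$ generations of $\lceil2K/G\rceil$ events. Call a key \emph{crowded} if it has two events in one generation. We build one memory for the keys that are not crowded and one for those that are.

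Take separating weights for $2G$ rounds, and put $y_0=\gamma_0/2$ and $y(t,a)=\gamma(t,a)+y_0$. The score of a timed word with two, one or no events has the form $y+y'$, $y+y_0$ or $y_0+y_0$. Replace each nonzero number among $y_0$ and the $y(t,a)$ by its sign times the rank of its absolute value, with equal ranks for equal values. This preserves the sign of every such sum. So we may assume that $\gamma_0$ and the $\gamma(t,a)$ are integers of size $O(G)$.

Give the letter $a$ in generation $g$ the weight $\Gamma(g,a)=\sum_{i=0}^{G-1}\gamma(g+i,a)$, defined for $g\le G+1$. Let $z_k$ be $G\gamma_0$ plus the weights of the events of $k$, so that $|z_k|\le Z=CG^2$. Suppose $k$ has the word $x\in W$. If $k$ is not crowded, $z_k$ is the total score of $G$ legal timed words that spell $x$, and $f(x)z_k\ge G$. If $k$ is crowded, moving its second event one generation later changes $z_k$ by $O(G)$, and $f(x)z_k\ge-CG$. Lemma~\ref{lem:counter} with $N=\lceil\lambda/r\rceil$ gives a first memory of rate $O(r)$.

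The second memory has a table of $H$ cells. Let $N'$ be the odd number in $\{G,G+1\}$, and let $H$ be the least multiple of $N'$ above $3rK/\varepsilon$, for a constant $\varepsilon\le\frac14$ chosen below. Independently for each key, the seed picks a uniform cell, a fair sign and at most one generation. Each generation is picked with probability $p=rG$, which is possible because $rG^2\le1$.

During a generation, each cell records the first three letters that it receives from keys assigned to that generation and cell. It also records the sign of the last such key. The \emph{bit} of the cell is that sign times $f(x)$ if the cell holds exactly a two-letter word $x\in W$. Otherwise the bit is a fair coin. When the generation ends, multiply the bits by fresh fair signs from the seed, the \emph{masks}. Store the majority of each block of $N'$ masked bits and clear the table. The table and all stored majorities take $O(H)$ bits.

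For a key assigned to generation $g$, answer with the product of its own sign, the mask of its cell and the majority of its block in generation $g$. Compute that majority from the table if $g$ is still running. Toss a coin if $g$ has not begun or the key is unassigned. Averaged over the masks, the product has mean $\kappa$ times the key's sign times the cell's bit. Here $\kappa\asymp G^{-1/2}$ is the correlation of a majority of $N'$ fair signs with one of them. Put
\[
\beta=p\kappa\asymp r\sqrt G\asymp\sqrt{r/\lambda}\,/G\asymp r^{5/6}\lambda^{-1/6}.
\]

A generation in which $k$ has no event contributes zero to $\E Y_k$, since the bit is then independent of the sign of $k$. At most two generations remain. Given that $k$ is assigned to one of them, another key writes to its cell in that generation with probability at most $\lceil2K/G\rceil p/H\le\varepsilon$. Without such a collision the bit is correct if $k$ is crowded and is a coin otherwise. The two memories thus give the following lower bounds on $\E[f(x)Y_k]$, with $c_1,C_1$ independent of $\varepsilon$.
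\begin{center}
\begin{tabular}{lcc}
\toprule
 & not crowded & crowded\\
\midrule
first memory & $c_1\beta$ & $-C_1\beta$\\
second memory & $-2\varepsilon\beta$ & $(1-2\varepsilon)\beta\ge\beta/2$\\
\bottomrule
\end{tabular}
\end{center}
Let the seed choose between them with odds $1:(2C_1+2)$, and take $\varepsilon\le c_1/(8C_1+8)$. The advantage is at least $c\beta$ and the rate is $O(r)$.
\end{proof}

\subsection{Supersession}\label{sec:access}

Consider the access process of \cite{guo} with $L$ ranks, direct events only and no leases. A letter $(e,\ell)\in\{\pm1\}\times[L]$ is a grant or a withdrawal of rank $\ell$, and a reconfirmation is a grant. The answer is the decision $e$ of the latest event of highest rank, and it is $-1$ if there is no event. Let $f_w$ be this rule on all words of length at most $w$.

\begin{theorem}[Three laws]\label{thm:access}
For every $L\ge1$,
\[
\rho_{f_1}(r)\asymp r^{1/2}\lambda^{-1/2},\qquad
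\rho_{f_2}(r)\asymp r^{5/6}\lambda^{-1/6},\qquad
\rho_{f_w}(r)\asymp r\quad(w\ge3).
\]
The second converse holds even if only the order family, the words ${-}{+}$ and ${+}{-}$ at one rank, is queried. The third holds even if only the restore family, ${+}{-}{+}$ and ${+}{+}{-}$, is queried.
\end{theorem}

\begin{proof}
The rule $f_1$ is a count rule, with $\gamma_0=-\frac12$ and weight $e$. The rule $f_2$ is clocked, with $\gamma_0=-\frac12$ and weight $e(\ell J+t)$ in round $t$. The two words of the order family have equal counts and opposite labels. Theorem~\ref{thm:gap} gives the first two laws.

For the third, \eqref{eq:ts} gives the lower bound. For the converse use the letters $+$ and $-$ of one rank. There are $O(t^2)$ timed words of at most three such events that end in round $t$. So $\nu$ can give each of them mass $ct^{-4}$, with $c$ independent of $J$. Lemma~\ref{lem:local}(b) with one cut gives $|\Delta(v)|\le Crt^4$ for those with $|v|\ge2$.

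Put $g(t)=\Delta(\{(t,+)\})$ and $y_i=g(2i+2)-g(2i)$. Each $y_i$ is a difference of two values of $F$, so $|y_i|\le2$. For $1\le j,l<i$ and $2i+2\le J$, apply \eqref{eq:basic} to
\[
\{(2j,+),(2i+1,-),(2i+2,+)\}\quad\text{and}\quad\{(2l,+),(2i,+),(2i+1,-)\}.
\]
Their labels are $+1$ and $-1$. When the two inequalities are added, the constant and the withdrawal cancel, leaving
\begin{equation}\label{eq:restore}
y_i\ge2\rho+g(2l)-g(2j)-C_2ri^4 .
\end{equation}
Choose $C_3\ge1$ with $C_2i^4\le\frac{C_3}{32}(\frac54)^i$ for all $i$, and suppose that $\rho\ge C_3r$. We claim that $y_i\ge\frac\rho4(\frac54)^i$ for $i\ge2$. For $i=2,3,4$, taking $j=l=1$ gives $y_i\ge\rho$, which suffices. For $i\ge5$, taking $l=i-1$ and $j=i-3$ gives by induction
\[
y_i\ge y_{i-2}+y_{i-3}-C_2ri^4\ge\frac\rho4\Bigl(\frac54\Bigr)^i\Bigl(\frac{16}{25}+\frac{64}{125}-\frac18\Bigr)\ge\frac\rho4\Bigl(\frac54\Bigr)^i .
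\]
This contradicts $|y_i|\le2$ when $J$ is a large enough multiple of $\lambda$.
\end{proof}

The restore family is clocked, so the obstruction of Theorem~\ref{thm:gap}(c) does not apply to it. What defeats the counters is \eqref{eq:restore}: each increment of the weights must outweigh their earlier variation, which forces exponential growth. Events that leave the decision unchanged are essential to this. If a queried key always starts with a grant and then alternates at one rank, supersession is a count rule, and the first law holds for every fixed $w$.

\subsection{Infinitely many exponents}\label{sec:hier}

The step from $1/2$ to $5/6$ can be repeated. For $d\ge1$ take the letters $p_1,\dots,p_d,n_1,\dots,n_d$ and $w=3$. The rule $h_d$ gives the label $+1$ to the words
\[
p_j\ \ (1\le j\le d),\qquad n_1p_1,\qquad n_{j-1}n_jp_j\ \ (2\le j\le d).
\]
It gives the label $-1$ to their \emph{mirror images}, in which every $p_j$ is exchanged with $n_j$.

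\begin{theorem}[A hierarchy on three events]\label{thm:hier}
We have $\mu_{h_d}(J)\asymp J^{-(1-3^{-d})/2}$. Hence $\rho_{h_d}(r)=r^{1-3^{-d}/2}$ up to a factor polynomial in $\log(1/r)$.
\end{theorem}

\begin{proof}
Multiply all scores by $\sqrt J$, so that the constraint reads $|D(v)|\le\sqrt{J/\spn(v)}$. Put $q_j=J^{3^{j-d}/2}$, so that $q_d=\sqrt J$ and $q_{j-1}=q_j^{1/3}$. We must show that the best margin has order $q_0$.

\emph{A score.} Let $\kappa_j=8^{j-d-1}$. Set
\[
D(\{(t,p_j)\})=\kappa_jq_j(1+t/J),\qquad D(\{(s,n_j),(t,p_j)\})=\sqrt{J/(t-s+1)}\quad(s<t).
\]
Give mirror images the opposite values, and set $D=0$ elsewhere. With $\delta=(t-s)/J$, the letters $n_jp_j$ and their pair term add up to at least
\[
\kappa_jq_j\delta+(2\delta)^{-1/2}\ge\tfrac12\kappa_j\max\{q_j\delta,\delta^{-1/2}\}\ge\tfrac12\kappa_jq_{j-1}.
\]
A leading $n_{j-1}$ subtracts at most $2\kappa_{j-1}q_{j-1}=\frac14\kappa_jq_{j-1}$. A single $p_j$ scores at least $\kappa_jq_j$. So the margin is at least $cq_0$.

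\emph{No better score.} Let $D$ have margin $m>0$. Averaging $D$ with the negative of its mirror image preserves the margin. We may therefore assume that $D(\varnothing)=0$ and that $g_j(t):=D(\{(t,p_j)\})$ equals $-D(\{(t,n_j)\})$. The one-letter words give $m\le g_j(t)\le\sqrt J$.

Choose intervals $I_1<\dots<I_d$ in $[J]$ whose lengths and mutual distances are at least $J/(3d)$. Put $m_0=m$ and $m_j=\max_{I_j}g_j$. For $s<t$ in $I_j$, place $n_j$ at $s$ and $p_j$ at $t$. If $j\ge2$, also place $n_{j-1}$ at the point of $I_{j-1}$ where $m_{j-1}$ is attained. The three larger subsets that contain this letter have span at least $J/(3d)$. In all cases
\[
g_j(t)-g_j(s)\ge m_{j-1}-\sqrt{J/(t-s)}-3\sqrt{3d}.
\]
Suppose $m_{j-1}$ exceeds a large constant. A step of length $\lceil16J/m_{j-1}^2\rceil\le17J/m_{j-1}^2$ then raises $g_j$ by at least $m_{j-1}/2$, and $I_j$ contains at least $cm_{j-1}^2$ consecutive such steps. As $g_j>0$, we get $m_j\ge cm_{j-1}^3\ge m_{j-1}$. By induction, either $m=O(1)$ or $\sqrt J\ge m_d\ge cm^{3^d}$. In both cases $m\le Cq_0$.

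The statement about $\rho_{h_d}$ follows from Theorem~\ref{thm:lp} and monotonicity in $r$.
\end{proof}

\section{Related work}

\paragraph{Rate limits for agent memory.} The access process, the recursive model and the order and restore families come from Guo and Guo \cite{guo}. Their bound for reordered histories concerns memories that retain raw lines without regard to time. For general recursive memories they leave a gap between a Fano converse and time sharing, stated for the mean error on a uniform source. Theorem~\ref{thm:access} closes the corresponding gap for worst-case decisions at low rate, up to constants. Other rate--distortion accounts of agent memory analyze a single compression step \cite{zou,colaco}. For one step the order $\sqrt r$ is the classical bound for random access codes \cite{antv}, and the masked majority in our second memory is the code of \cite{almo}. Time sharing is optimal under a different restriction, linearity of the encoder over $\mathbb F_2$, by a theorem of Ancheta that Wu extended to biased bits \cite{wu}.

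\paragraph{Streams with resets.} Streams in which a key can be reset have been studied for aggregate statistics \cite{pavan,lin,cohen}. Cohen et al.\ observe that all known sketches for this model rest on sampling \cite{cohen}. For reads with small advantage, Theorem~\ref{thm:access} says exactly how many events per key make sampling optimal in order. For additive updates, general algorithms reduce to linear sketches \cite{lnw}, and restricting the stream can break that reduction \cite{kp}. The extra space that updates force when answers must be exact is studied for retrieval in \cite{hu}. Our counters use the random signs of CountSketch \cite{ccf}, and the buffer of Theorem~\ref{thm:lp} uses inverse-probability weights with one threshold per key, as in priority sampling \cite{dlt}.

\paragraph{Small advantage in streaming and communication.} The logarithm in the first law is of the kind found for the coin problem \cite{bgw,multi}. Lemma~\ref{lem:acc} borrows the information measure of that work and adds a martingale test suited to vanishing advantage. A cost linear in the advantage is known for set disjointness \cite{bm,gw}. With one cut, Lemma~\ref{lem:local}(b) is a one-way form of the usual Fourier bound for rectangles, as used in \cite{grt}. The exponential weights in the restore argument recall those of Beigel's decision list \cite{beigel}. To our knowledge, the $\sqrt n$ bound over many cuts, the characterization by local scores and the exponents strictly between $1/2$ and $1$ are new.

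\section{Discussion}

\paragraph{What to build.} At low rate one design serves every rule, up to logarithmic factors. It keeps an event with probability inversely proportional to its age, and it feeds what it sees into signed counters. The rule enters only through the solution of a linear program. Under unrestricted supersession this design gains nothing beyond a constant, and neither does any other, so a memory may as well track a random sample of keys exactly.

\paragraph{Domain of validity.} The results take $K\to\infty$ first and then $r\to0$, with the rule fixed. They concern the worst history and the worst key, and they do not describe the high-accuracy regime of the experiments in \cite{guo}. The converses allow keys that are not queried to carry any word of length at most $w$. Leases and rules that combine several keys are not covered. Theorem~\ref{thm:lp} leaves a factor $\log^4(1/r)$, which we removed only for the rules of Theorems~\ref{thm:gap} and~\ref{thm:access} whose order is stated there. We do not know the full set of exponents that finite rules can have in $[5/6,1]$. By Theorem~\ref{thm:lp}, that is now a question about the linear programs $\mu_f(J)$ alone.

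\end{document}
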